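# Finitely many no-jump constraints suffice in generic smooth moral hazard problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the first-order approach fails, a moral hazard problem has a continuum of incentive constraints, and a contract written on a continuous output can make all of them bind. We show that this is exceptional. Fix an infinitely differentiable model with a box of actions of any finite dimension, a continuously distributed output and a compact set of rewards. For an open and dense set of smooth effort costs there is a number $N$ such that no contract leaves the agent with more than $N$ best responses. For these costs a max-min-max problem with $N$ no-jump constraints has exactly the value of the original problem, and every feasible problem has a deterministic optimal contract. No likelihood ratio, concavity or separability condition is needed. With the classical separable and concave preferences we prove more. After almost every small polynomial perturbation of such a cost and linear perturbation of the principal's return, a feasible problem has a unique solution. It is given by Mirrlees's formula with finitely many nondegenerate alternate best responses, which a finite-dimensional procedure recovers in the limit. Examples with monotone likelihood ratios show that $N$ cannot be bounded independently of the cost and that no finite order of differentiability is enough.

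**Key Words:** Principal-agent, Moral hazard, No-jump constraints, Genericity, Solution method

**JEL Code:** D82, D86

## 1 Introduction

A contract must make the intended action at least as attractive to the agent as every other action. The first-order approach checks only nearby actions. It is valid under conditions on the output distribution, preferences or the reservation utility (Rogerson (1985), Jewitt (1988), Conlon (2009), Azevedo and Wolff (2025)). Without such conditions the agent may be tempted by distant actions, and the corresponding *no-jump constraints* must be imposed.

Mirrlees (1986, 1999) proposed adding these constraints to the Lagrangian. His case for a finite list was a dimension count: if the contract has $n$ parameters, a generic agent has at most $n+1$ best responses. That count says nothing about the standard model, in which the contract is an arbitrary function of a continuous output. Ke and Ryan (2015) stress the two resulting difficulties. Infinitely many no-jump constraints may be needed, and no general way of finding them is known. Their "sandwich" relaxation lets an adversary name one alternate action before the principal chooses the contract, and they state that it is tight under the monotone likelihood ratio property (MLRP).

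This paper resolves both difficulties for generic smooth problems with a compact set of rewards. The agent may have any finite number of tasks, and output may have any finite dimension.

First, for an open and dense set of costs, the number of best responses is bounded uniformly over all contracts (Theorem 1). The preferences and the output distribution are held fixed. They are arbitrary apart from infinite differentiability in the action, with integrably bounded derivatives.

Second, for these costs a sandwich relaxation with finitely many alternate actions is exact, for each target action separately (Theorem 2). The same theorem shows that every random contract can be replaced by an equivalent deterministic one. Feasible problems therefore have deterministic solutions even if the agent's utility is neither separable nor concave.

Third, with the classical separable and concave preferences, Mirrlees's method is correct after almost every small perturbation of such a cost and of the principal's return (Theorem 3). A feasible problem then has a unique solution, and its first-order condition contains one positively weighted likelihood ratio for each alternate best response. A sequence of finite-dimensional problems finds those responses without prior information. If the optimal action is interior, their number is locally constant and the solution has differentiable comparative statics.

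The idea that replaces Mirrlees's count is that an expectation inherits the smoothness of the density. However irregular the contract, the agent's expected reward lies in one compact set of smooth functions of the action. No member of that set can follow the fine oscillations of a generic cost.

The qualifications are needed. We give an example with strict MLRP in which no finite sandwich relaxation is tight, and in which each fixed number of alternate actions fails on an open set of costs. In particular, Theorem 1 of Ke and Ryan (2015) does not hold as stated. In a variant with a finitely differentiable density, every finite relaxation fails on one open set of costs.

The closest genericity results concern finite-dimensional contracts. Besides Mirrlees's, they include those of Jongen and Shikhman (2012) and Ke et al. (2022) for bilevel programs with a scalar leader variable. Kadan et al. (2017) prove existence of optimal random mechanisms in great generality. Deterministic existence has been obtained under further conditions, typically separability or quasi-separability together with concavity (see also Ke and Xu (2023)). With non-separable utility, randomization can be valuable (Gjesdal (1982)).

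Our tools come from several sources. Finiteness through analyticity in one variable is familiar from Smith (1971). Theorem 1 combines an argument of Tougeron (1972) with the oscillating perturbations used to show that generic smooth functions are nowhere analytic (Morgenstern (1954)). Theorem 3 uses the parametrization of Minty (1962). It is in the spirit of Debreu (1970) and of generic nondegeneracy in convex optimization (Drusvyatskiy and Lewis (2011)).

Section 2 sets out the model and reviews existing approaches. Section 3 proves that the finite sandwich relaxation is generically exact. Section 4 gives the procedure and the form of the optimal contract, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Model and existing approaches

### 2.1 Principal-agent model

The agent privately chooses $a\in\mathbb A=[0,1]^d$. Output $x$ lies in a Borel subset $\mathcal X$ of a Euclidean space and has density $f(x,a)$. Rewards lie in a compact metric space $W$. A *contract* is a measurable map $w:\mathcal X\to W$. A *random contract* $\sigma$ measurably assigns to each output a lottery over $W$, drawn after output is realized.

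The agent receives $u(w,x,a)-c(a)$ and the principal receives $v(w,x,a)+r(a)$. The cost $c$ and the direct return $r$ belong to $C^\infty(\mathbb A)$, which carries the topology of uniform convergence of each derivative. The following assumption is maintained throughout.

**Assumption 1.** The products $uf$ and $vf$ are measurable in $x$ and infinitely differentiable in $a$. Each of their derivatives in $a$, including that of order zero, is continuous in $(w,a)$ and is bounded in absolute value by an integrable function of $x$.

Put
$$B_\sigma(a)=\iint vf\,\sigma(dw|x)\,dx,\qquad G_\sigma(a)=\iint uf\,\sigma(dw|x)\,dx.$$
Expected payoffs are $V(\sigma,a)=B_\sigma(a)+r(a)$ and $U(\sigma,a)=G_\sigma(a)-c(a)$. We absorb the reservation utility into $c$. The principal solves
$$\max_{w,\,a}\ V(w,a)\tag{P}$$
subject to
$$U(w,a)\ge U(w,\hat a)\quad\text{for all }\hat a\in\mathbb A,\tag{IC}$$
$$U(w,a)\ge0.\tag{IR}$$

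The model is *classical* if the following hold:

- $W$ is an interval of wages and $f>0$.
- The agent's utility is $u(w)$, with $u$ strictly increasing and strictly concave.
- The principal's utility is $v(\pi(x)-w)$, with $v$ strictly increasing and concave.

Section 3 does not assume that the model is classical.

**Terminology and notation**

The set of best responses to $\sigma$ is $a^{BR}(\sigma)$. The value of (P) is $\mathrm{val(P)}$, and its value with the action fixed at $a$ is $\mathrm{val}(\mathrm P|a)$. An infeasible problem has value $-\infty$. Faces of $\mathbb A$ are closed and include $\mathbb A$ itself. The *face of* $a$ is the one containing $a$ in its relative interior. A coordinate is *tangent* to a face if it varies on that face, and *normal* otherwise.

Let $\mathcal K$ be the set of pairs $(B_\sigma,G_\sigma)$, and let $\mathcal G$ be the set of functions $G_\sigma$. Random contracts form a compact convex set in the weak topology of Young measures (Balder (2000)). Each derivative of $B_\sigma$ or $G_\sigma$ at a given action is continuous and affine in $\sigma$, and Assumption 1 bounds it uniformly over actions and contracts. By the Arzelà–Ascoli theorem, $\mathcal K$ is therefore a compact convex subset of $C^\infty(\mathbb A)^2$. Convergence of contracts will mean convergence in $\mathcal K$.

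### 2.2 Existing approaches

In the classical model the first-order approach makes $v'/u'$ affine in the score $\nabla_af/f$ (Holmström (1979)). Mirrlees adds a likelihood ratio for each alternate best response. Araujo and Moreira (2001) add a second-order term for the case in which the agent's maximum is degenerate. The finite-output method of Grossman and Hart (1983) and the polynomial method of Renner and Schmedders (2015) use structure that we do not impose.

Allowing the adversary of Ke and Ryan (2015) to name $n$ actions gives the relaxation
$$\sup_{a}\ \inf_{\hat a\in\mathbb A^n}\ \sup_w\ \{V(w,a):\ U(w,a)\ge0,\ \ U(w,a)\ge U(w,\hat a_j)\text{ for }j\le n\}.\tag{SAND$_n$}$$
Its value is at least $\mathrm{val(P)}$. We call it *tight* if the two values agree. MLRP does not make it tight for any $n$.

**Example 1.** Let $\mathbb A=\mathcal X=[0,1]$. Let $\phi_0=1,\ \phi_1(t)=\sqrt3(2t-1),\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Put
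$$f(x,a)=1-(1-a)\kappa(x,a),\qquad \kappa(x,a)=\sum_{i\ge0}\varepsilon_i\,\phi_i(a)\,\phi_{i+1}(x),$$
with $\varepsilon_0=1/2$ and $\varepsilon_i=\varepsilon2^{-i}$ for $i\ge1$. For small $\varepsilon>0$ this is a smooth positive density with strict MLRP.

Let $u(w)=\sqrt{2w}$, $W=[1/2,25/2]$ and $c(a)=3-(1-a)/4$. The principal is risk neutral, with $r=0$ and $\pi(x)=Px$ for a large constant $P$.

Appendix A.6 shows that the unique solution has $a=1$ and $u(w(x))=3+\phi_1(x)/2$. The agent obtains zero from every action, and $(\mathrm{SAND}_n)$ is not tight for any $n$.

These conclusions survive removal of the upper bound on wages. Because (IR) binds, the reservation utility is "tight at optimality" in the sense of Ke and Ryan (2015). The case $n=1$ thus contradicts their Theorem 1.[^1] ◀

[^1]: We refer to the version of April 30, 2015. A revised version appeared in 2018, and we make no claim about its precise hypotheses.

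## 3 The sandwich relaxation

In Example 1 a contract reproduces the cost function exactly. We now define the costs that no contract can reproduce, even to infinite order along a curve.

Let $F$ be a face of positive dimension, $a\in F$, and $g\in C^\infty(\mathbb A)$. Let $\mathcal E$ be the ring of germs at $a$ of smooth functions on $F$. Let $J(g)\subset\mathcal E$ be the ideal generated by the derivatives of $g$ tangent to $F$. The *multiplicity*, or Milnor number, is
$$\operatorname{mult}_F(g,a)=\dim\mathcal E/J(g).$$
With one task this is the order to which $g'$ vanishes at $a$. Define
$$\mathcal O=\{c:\ \operatorname{mult}_F(G-c,a)<\infty\text{ for all }G\in\mathcal G,\text{ all such }F\text{ and all }a\in F\}.$$

**Theorem 1.** The set $\mathcal O$ is open and dense in $C^\infty(\mathbb A)$. Each $c\in\mathcal O$ has a neighborhood and an integer $N$ such that, for every cost in that neighborhood, the agent has at most $N$ best responses to every contract, random or not.

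Neither $\mathcal O$ nor $N$ depends on the principal's preferences or on the reservation utility. Costs with positive gradient and positive definite Hessian form an open set, so the conclusion is also generic among them.

The proof is in Appendix A.1. Density is easy to see with one task. Given $c$ and an integer $s$, put
$$c_t(a)=c(a)+t^{s+1/2}\sin(a/t).$$
Then $c_t\to c$ in $C^s$ as $t\downarrow0$. At every $a$, the derivative of the added term of order $s+1$ or of order $s+2$ has size at least $(2t)^{-1/2}$. The corresponding derivatives of $G-c$ are bounded uniformly over $\mathcal G$. Hence $c_t\in\mathcal O$ for small $t$. With several tasks one must also exclude curves of critical points, and this requires an algebraic argument.

In analytic models, membership in $\mathcal O$ can be checked directly.

**Proposition 1.**

(i) Let $d=1$, and let $c$ and all $G\in\mathcal G$ be real analytic on $\mathbb A$. Then $c\in\mathcal O$ unless some random contract makes the agent indifferent among all actions.

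(ii) Suppose that $c_0$ and all $G\in\mathcal G$ extend holomorphically to a neighborhood of $\{a\in\mathbb C^d:\max_i|a_i|\le2\}$, and that $|\partial_i(G-c_0)|\le R$ on that polydisc for all $i$ and $G$. If $m\ge2$ and $\varepsilon m2^{m-1}>R$, then $c=c_0+\varepsilon\sum_ia_i^m$ belongs to $\mathcal O$. Under this cost no contract has more than $(m+1)^d$ best responses.

*Proof.* For (i), the derivative of a nonconstant analytic function has only zeros of finite order.

For (ii), take a face of dimension $e\ge1$. On the boundary of the polydisc in $\mathbb C^e$, the map $(\varepsilon ma_i^{m-1})_i$ exceeds the tangent gradient of $G-c_0$ in the maximum norm. By Rouché's theorem in several variables (Lloyd (1979)), the tangent gradient of $G-c$ has $(m-1)^e$ zeros in that polydisc, counted with multiplicity. Each best response is a vertex or a critical point on its face. Summing over faces gives $\sum_e\binom de2^{d-e}(m-1)^e=(m+1)^d$. □

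**Example 2.** Let output be $a$ plus nondegenerate normal noise, and let $u$ depend only on the reward. Each $G\in\mathcal G$ is then entire and bounded on $\mathbb R^d$, and $\mathcal G$ is uniformly bounded on bounded subsets of $\mathbb C^d$.

With one task, every nonconstant polynomial cost therefore belongs to $\mathcal O$. With $d$ tasks and any polynomial cost, adding $\varepsilon\sum_ia_i^m$ with a suitable $m=O(\log(1/\varepsilon))$ produces a cost in $\mathcal O$ with $N=O(\log^d(1/\varepsilon))$. ◀

Finite multiplicity also controls how fast the agent's payoff falls away from its maximum. The following lemma is proved in Appendix A.2.

**Lemma 1.** Let $c\in\mathcal O$ and let $\sigma$ be a random contract. There are an integer $L$ and a number $\gamma>0$ such that, for all $a$,
$$\max_{\hat a}U(\sigma,\hat a)-U(\sigma,a)\ \ge\ \gamma\,\operatorname{dist}(a,a^{BR}(\sigma))^{L+1}.$$

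For $\lambda\ge0$ and a finite nonnegative measure $\nu$ on $\mathbb A$, define the Lagrangian
$$\mathcal L(\sigma,a,\lambda,\nu)=V(\sigma,a)+\lambda U(\sigma,a)+\int[U(\sigma,a)-U(\sigma,\hat a)]\,\nu(d\hat a).$$
If $\nu$ puts masses $\delta_j$ at finitely many points $\hat a_j$, the maximum over contracts can be computed output by output. It equals
$$\begin{aligned}\mathcal L^*(a,\hat a,\lambda,\delta)={}&r(a)-\lambda c(a)-\sum_j\delta_j[c(a)-c(\hat a_j)]\\&+\int\max_{w\in W}\Big\{\Big[vf+\Big(\lambda+\sum_j\delta_j\Big)uf\Big](w,x,a)-\sum_j\delta_j\,(uf)(w,x,\hat a_j)\Big\}dx.\end{aligned}\tag{1}$$

Let $\mathcal D_M$ be the set of pairs $(\lambda,\nu)$ with $\lambda\le M$ and $\nu(\mathbb A)\le M$. Minimizing $\mathcal L$ over $\mathcal D_M$ gives the penalized payoff
$$\Pi_M(\sigma,a)=V(\sigma,a)-M\max\{0,-U(\sigma,a)\}-M\Big[\max_{\hat a}U(\sigma,\hat a)-U(\sigma,a)\Big].$$
Every minimizing $\nu$ is carried by $a^{BR}(\sigma)$.

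**Lemma 2.** If no random contract has more than $N$ best responses, then for every $a$ and $M$,
$$\max_\sigma\Pi_M(\sigma,a)=\min\Big\{\mathcal L^*(a,\hat a,\lambda,\delta):\ \hat a\in\mathbb A^N,\ 0\le\lambda\le M,\ \delta\ge0,\ \sum_j\delta_j\le M\Big\}.\tag{2}$$

*Proof.* The Lagrangian is continuous and affine on each of the compact convex sets $\mathcal K$ and $\mathcal D_M$. By the minimax theorem it has a saddle point $(\sigma,\lambda,\nu)$. The measure $\nu$ is carried by $a^{BR}(\sigma)$, so it has at most $N$ atoms, and the saddle value appears on the right of (2). No term on the right is smaller, by weak duality. □

**Theorem 2.** Let $c\in\mathcal O$, and let $N$ bound the number of best responses to every random contract.

(i) For every random contract there is a deterministic contract with the same set of best responses and, at each of them, the same payoffs to both parties.

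(ii) If some random contract and action satisfy (IC) and (IR), then (P) has a solution, and no random contract does better.

(iii) For every $a\in\mathbb A$,
$$\mathrm{val}(\mathrm P|a)=\inf_{\hat a\in\mathbb A^N,\ \lambda\ge0,\ \delta\ge0}\mathcal L^*(a,\hat a,\lambda,\delta),\tag{3}$$
and this is also the value of $(\mathrm{SAND}_N)$ with the action fixed at $a$. In particular, $(\mathrm{SAND}_N)$ is tight.

*Proof.* We use the purification theorem of Dvoretzky et al. (1951), in its form for compact $W$ (see Balder (2000)). Take finitely many integrands that are measurable in $x$, continuous in $w$ and bounded by an integrable function of $x$. The theorem says that for every random contract there is a deterministic one that gives each of them the same integral.

(i) Fix $\sigma$, take $L$ and $\gamma$ from Lemma 1, and fix a dense sequence in $\mathbb A$. Choose a deterministic contract $w_n$ that matches the following finitely many quantities:

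- $B_\sigma$ at each best response to $\sigma$;
- all derivatives of $G_\sigma$ of order at most $L$ at each best response to $\sigma$;
- $G_\sigma$ at the first $n$ points of the dense sequence.

The differences $E_n=G_{w_n}-G_\sigma$ lie in a compact subset of $C^\infty(\mathbb A)$, and each of their limit points vanishes on a dense set. Hence $E_n\to0$. Taylor's theorem gives
$$|E_n(a)|\le C\|E_n\|_{C^{L+1}}\operatorname{dist}(a,a^{BR}(\sigma))^{L+1}.$$
Once $C\|E_n\|_{C^{L+1}}<\gamma$, Lemma 1 shows that $w_n$ has the same best responses as $\sigma$.

(ii) The constraints define a closed subset of the compact set $\mathcal K\times\mathbb A$. An optimal random contract therefore exists, and (i) applies to it.

(iii) Let $M\to\infty$ on the left of (2). If the maxima stay bounded below, the constraint violations of the maximizers tend to zero, so every limit point implements $a$. The left side therefore decreases to the best payoff from a random contract implementing $a$, or to $-\infty$ if there is none. By (i) this limit is $\mathrm{val}(\mathrm P|a)$, which proves (3). For each $\hat a$, the innermost value in $(\mathrm{SAND}_N)$ lies between $\mathrm{val}(\mathrm P|a)$ and $\mathcal L^*(a,\hat a,\lambda,\delta)$. This proves the rest. □

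The infimum in (3) need not be attained. Alternate actions may approach $a$ while their multipliers diverge, and this is how the agent's first-order condition enters. The next section identifies the limit.

## 4 The sandwich procedure

In this section the model is classical. Consider the problem
$$\max_{w\in W}\ v(\pi(x)-w)+\ell\,u(w).\tag{4}$$
Its objective is strictly concave in the utility level $u(w)$, so it has a unique solution for each real $\ell$. Where that solution is interior and the utilities are differentiable, it satisfies $v'/u'=\ell$.

For the same reason, replacing lotteries by their certainty equivalents leaves $G_\sigma$ unchanged and strictly helps the principal. Each implementable action thus has exactly one optimal contract, and it is deterministic. Contracts that agree almost everywhere are identified.

**The sandwich procedure.** Fix a face $F$ and a bound $N$ from Theorem 1.

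**(Step 1) Characterize the contract.** Given $(a,\hat a,\lambda,\delta)$, solve (4) at each $x$ with $\ell=\lambda+\sum_j\delta_j\big(1-f(x,\hat a_j)/f(x,a)\big)$. This evaluates $\mathcal L^*$.

**(Step 2) Characterize the actions.** Given $M$, let $a_M$ maximize the right side of (2) over $a\in F$. Let $w_M$ be the Step 1 contract at a minimizer.

**(Step 3) Generate the constraints.** Record $a^{BR}(w_M)$ and let $M\to\infty$.

Step 2 is a finite-dimensional problem. A maximizer of the left side of (2) and a minimizer of the right side form a saddle point, and the Step 1 contract is unique. Hence $(w_M,a_M)$ maximizes $\Pi_M$ over $\mathcal K\times F$. One takes $F=\mathbb A$ when the optimal action is interior, and otherwise runs the procedure on each of the finitely many faces.

Let $\mathcal P_D$ denote the polynomials on $\mathbb R^d$ of degree at most $D$.

**Theorem 3.** Let the model be classical, with $r\in C^\infty(\mathbb A)$ and $c\in\mathcal O$. There is an integer $D$ such that the following holds for Lebesgue almost every sufficiently small $(p,q)\in\mathbb R^d\times\mathcal P_D$. If the problem with return $r+p\cdot a$ and cost $c+q$ is feasible, it has these properties.

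(i) *Uniqueness.* There is a unique solution $(w^*,a_0)$. Let $a_1,\dots,a_k$, with $k\ge0$, be the other best responses to $w^*$.

(ii) *Nondegeneracy.* For some $\gamma>0$ and all $a$,
$$U(w^*,a_0)-U(w^*,a)\ge\gamma\min_{0\le j\le k}|a-a_j|^2.$$

(iii) *Mirrlees's formula.* There are $\lambda\ge0$, $\mu\in\mathbb R^d$ and $\delta_1,\dots,\delta_k>0$, with $\lambda U(w^*,a_0)=0$, such that $w^*(x)$ solves (4) for
$$\ell(x)=\lambda+\mu\cdot\frac{\nabla_af(x,a_0)}{f(x,a_0)}+\sum_{j=1}^k\delta_j\Big(1-\frac{f(x,a_j)}{f(x,a_0)}\Big).\tag{5}$$

(iv) *Every no-jump constraint matters.* Let $j\ge1$. Adding to the cost any sufficiently small smooth nonnegative function that is positive at $a_j$ and vanishes near the other best responses strictly raises $\mathrm{val(P)}$.

(v) *The procedure finds the constraints.* On the face of $a_0$, we have $(w_M,a_M)\to(w^*,a_0)$. Moreover $\{a_M\}\cup a^{BR}(w_M)$ converges to $\{a_0,\dots,a_k\}$ in Hausdorff distance.

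(vi) *Stability.* Suppose that $a_0$ is interior, and change the return and the cost by any sufficiently small $\eta\in C^\infty(\mathbb A)^2$. The new problem is feasible. Each of its solutions has exactly $k$ alternate best responses and satisfies (ii) and (iii). The vector $(a_0,\dots,a_k,\lambda,\mu,\delta)$ changes by a linear function of $\eta$ plus $o(\|\eta\|_{C^3})$ as $\eta\to0$.

The proof has two parts. We first derive a multiplier rule that holds at every solution. We then show that its degenerate cases almost never occur.

### 4.1 Analysis of the multipliers

Fix a feasible pair $(\sigma,a_0)$, and write $U$ and $V$ for $U(\sigma,\cdot)$ and $V(\sigma,\cdot)$. Consider functionals of the form
$$\xi(h)=\lambda h(a_0)+\mu\cdot\nabla h(a_0)-\operatorname{tr}\big(S\,D^2h(a_0)\big)+\sum_{j=1}^k\delta_j\,[h(a_0)-h(a_j)].\tag{6}$$
Here $\lambda\ge0$, each $\delta_j>0$, and $a_0,\dots,a_k$ are distinct. The matrix $S$ is positive semidefinite, and its rows and columns normal to the face of $a_0$ are zero. We require $\mu_i\le0$ if the $i$th coordinate of $a_0$ is $0$, and $\mu_i\ge0$ if it is $1$.

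A *multiplier* at $(\sigma,a_0)$ is a nonzero pair $(\alpha,\xi)$ with $\alpha\ge0$ such that:

(M1) $\sigma$ maximizes $\alpha B(a_0)+\xi(G)$ over $(B,G)\in\mathcal K$.

(M2) $a_1,\dots,a_k$ are best responses to $\sigma$, and $\xi(U)=0$.

(M3) $\alpha\,\partial_iV+\mu\cdot\nabla\partial_iU-\operatorname{tr}(S\,D^2\partial_iU)=0$ at $a_0$, for each coordinate $i$ tangent to the face of $a_0$.

Every term of $\xi(U)$ is nonnegative, so (M2) makes each term vanish. The term in $S$ corresponds to the second-order term of Araujo and Moreira (2001).

**Lemma 3.** If $c\in\mathcal O$, every solution of (P) has a multiplier. Suppose in addition that the solution is unique and that the procedure is run on the face of its action. Then $(w_M,a_M)$ converges to the solution. Every sequence $M\to\infty$ has a subsequence along which each of the points $a_1,\dots,a_k$ of some multiplier is a limit of best responses to $w_M$.

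The proof is in Appendix A.3.

### 4.2 Analysis of degenerate multipliers

Formula (5) requires $\alpha>0$ and $S=0$. The next lemma, proved in Appendix A.4, supplies both.

**Lemma 4.** Let $c\in\mathcal O$. There is an integer $D$ such that, for almost every sufficiently small $(p,q)\in\mathbb R^d\times\mathcal P_D$, every multiplier at every feasible pair of the perturbed problem satisfies the following.

(a) $\alpha>0$ and $S=0$.

(b) For some $t>0$ and all $a$, $\ U(a_0)-U(a)\ge t\prod_{j=0}^k|a-a_j|^2$.

(c) Either $\lambda>0$ or $U(a_0)>0$. For $j\ge1$, every derivative of $U$ at $a_j$ in a coordinate normal to the face of $a_j$ is nonzero.

(d) Up to scale, it is the only multiplier at that pair.

*Proof of Theorem 3.* For fixed $q$ the feasible set does not depend on $p$. The value is therefore convex in $p$, and every optimal action is a subgradient. So the optimal action is unique for almost every $p$. The value is upper semicontinuous in $(p,q)$, hence Borel, and Fubini's theorem gives (i) for almost every $(p,q)$.

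Lemma 3 provides a multiplier at the solution, and Lemma 4(a) lets us take $\alpha=1$ and $S=0$. By Lemma 4(b), its points $a_0,\dots,a_k$ are all the best responses, and (ii) holds. Maximizing (M1) output by output gives (iii).

For (iv), the pair $(w^*,a_0)$ stays feasible after the cost increase, and the new cost is still in $\mathcal O$. If the pair stayed optimal, Lemma 3 would give a multiplier that omits $a_j$. The cost is unchanged near the remaining best responses, so this would also be a multiplier before the increase. That contradicts Lemma 4(b).

For (v), limits of best responses to $w_M$ are best responses to $w^*$. Conversely, by Lemmas 3 and 4(b), every sequence $M\to\infty$ has a subsequence along which all of $a_1,\dots,a_k$ are such limits.

Part (vi) is proved in Appendix A.5. □

### 4.3 An example

**Example 3 (Example 1 continued).** Example 1 shows that some costs must be excluded. Appendix A.6 establishes two further limits on the results.

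First, for every $n$ there is a neighborhood of the linear cost on which $(\mathrm{SAND}_n)$ is not tight. This neighborhood contains increasing, strictly convex members of $\mathcal O$. So the number of alternate actions cannot be bounded independently of the cost, even under MLRP and convex costs.

Second, fix $m\ge2$ and take $\varepsilon_i=\varepsilon i^{-s}$ for $i\ge1$, with $s$ large and $\varepsilon$ small. The density is now of class $C^m$ and still has strict MLRP. For *every* cost in a $C^\infty$ neighborhood of the linear one, the optimal contract leaves the agent indifferent among all actions, and no $(\mathrm{SAND}_n)$ is tight. So Assumption 1 cannot be weakened to any finite order of differentiability. ◀

## 5 Conclusion

In smooth moral hazard problems with a compact set of rewards, the agent generically has a bounded number of best responses, although the principal controls an entire function. This makes a finite sandwich relaxation exact and gives deterministic solutions for arbitrary preferences. With classical preferences it also justifies Mirrlees's formula after almost every small perturbation. The number of constraints depends on the cost, and MLRP does not bound it.

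Some matters are not settled here. We do not treat unbounded rewards. Outside Proposition 1, our bound $N$ comes from compactness and is not explicit. Finally, Step 2 is finite-dimensional but not convex, and we make no claim about its running time.

## A Appendix: Technical proofs

### A.1 Proof of Theorem 1

There are finitely many faces, so it suffices to treat one face $F$, of dimension $e\ge1$. Gradients, Taylor polynomials and critical points are taken along $F$. Let $\mathfrak m\subset\mathcal E$ be the ideal of germs vanishing at $a$. It is generated by the coordinates centered at $a$.

*Step 1: Openness.* We claim that
$$\operatorname{mult}_F(g,a)\le L\iff\dim\mathcal E/(J(g)+\mathfrak m^{L+1})\le L,\tag{7}$$
and that these conditions imply $\mathfrak m^L\subset J(g)$. The forward implication is clear. For the converse, the dimensions of $\mathcal E/(J(g)+\mathfrak m^i)$, $i=0,\dots,L+1$, are nondecreasing from $0$ and at most $L$. Two consecutive ones therefore agree, so $\mathfrak m^i\subset J(g)+\mathfrak m^{i+1}$ for some $i\le L$. Nakayama's lemma gives $\mathfrak m^i\subset J(g)$, and the claim follows.

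The right side of (7) is a lower bound on the rank of a matrix whose entries are linear in the Taylor coefficients of $g$ at $a$ of degree at most $L+1$. Finite multiplicity is therefore an open condition on $(g,a)$. Since $\mathcal G\times F$ is compact, $\mathcal O$ is open.

*Step 2: Large multiplicity has large codimension.* This step is Tougeron's argument. Let $Z_L$ be the set of polynomials of degree at most $L+1$ in $e$ variables whose multiplicity at $0$ exceeds $L$. By (7) it is algebraic.

Put $h=\sum_iy_i^{L+2}$, whose multiplicity is $L'=(L+1)^e>L$. For any $z\in Z_L$ and large $t$, the polynomial $z+th=t(h+z/t)$ has multiplicity at most $L'$, by openness. It has the same terms of degree at most $L+1$ as $z$.

Now $Z_{L'}$ lies in the preimage of $Z_L$ under truncation. The irreducible components of that preimage are the preimages of the components of $Z_L$, and we have just shown that $Z_{L'}$ contains none of them. Hence $\operatorname{codim}Z_{L'}>\operatorname{codim}Z_L$, and these codimensions are unbounded.

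*Step 3: Density.* Fix $c$ and an integer $s$. For a function $\varphi$, let $H\varphi(y)$ be the vector of its Taylor coefficients at $y$ of degrees $s+1,\dots,L+1$. Let $Y$ be the closure of $\{Hz(0):z\in Z_L\}$. This set is semialgebraic and has dimension at most $\dim Z_L$. The number of discarded coefficients does not depend on $L$. By Step 2, we can therefore choose $L>s$ so that $Y$ has codimension greater than $e$.

Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $L+1$ in each variable. For each $y$, the linear map $\varphi\mapsto H\varphi(y)$ on $\mathcal T$ is onto. Hence $\{(y,\varphi):H\varphi(y)\in Y\}$ is a finite union of manifolds of dimension less than $\dim\mathcal T$, and its projection to $\mathcal T$ is null. Choose $\varphi$ outside that projection. By periodicity, $H\varphi(y)$ stays a positive distance from $Y$, uniformly in $y$.

Let $a_F$ denote the coordinates of $a$ tangent to $F$, and put
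$$c_t(a)=c(a)+t^{s+1/2}\varphi(a_F/t).$$
Then $c_t\to c$ in $C^s$ as $t\downarrow0$. For $G\in\mathcal G$ and $a\in F$, consider
$$y\mapsto t^{-s-1/2}(c_t-G)(a+ty)=\varphi(a_F/t+y)+t^{-s-1/2}(c-G)(a+ty).$$
The coefficients of the last term of degrees $s+1,\dots,L+1$ are $O(t^{1/2})$, uniformly in $G$ and $a$. For small $t$, the Taylor polynomial of this function therefore lies outside $Z_L$, whatever its coefficients of lower degree. Rescaling preserves multiplicity, so $\operatorname{mult}_F(G-c_t,a)\le L$ for all $G$ and $a$. As $s$ was arbitrary, density follows.

*Step 4: The uniform bound.* Let $\operatorname{mult}_F(g,a)\le L$ and put $Q=L^e+1$. Suppose that $g_n\to g$ and that $g_n$ has a set $C_n$ of $Q$ distinct critical points, all converging to $a$. We derive a contradiction.

Let $\mathcal Q$ be the space of polynomials of degree less than $Q$ in each variable. Those vanishing on $C_n$ form a subspace $I_n$ of codimension $Q$. Along a subsequence, $I_n$ converges to a subspace $I$ of codimension $Q$.

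Let $T_n$ be tensor-product Hermite interpolation into $\mathcal Q$, whose nodes in each variable are the corresponding coordinates of the points of $C_n$, counted with repetition. Then $T_nh=h$ on $C_n$. The coefficients of $T_nh$ in Newton's form are divided differences, which are averages of derivatives. So if $h_n\to h$ smoothly near $a$ and $h\in\mathcal Q$, then $T_nh_n\to h$.

Let $h\in\mathcal Q$ be a monomial centered at $a$, of total degree at least $L$. By Step 1, $h=\sum_ib_i\,\partial_ig$ near $a$ for some smooth functions $b_i$. The functions $h_n=\sum_ib_i\,\partial_ig_n$ vanish on $C_n$, so $T_nh_n\in I_n$ and hence $h\in I$. Thus $I$ has codimension at most $L^e<Q$, a contradiction.

It follows that every function near $g$ has at most $L^e$ critical points in some fixed neighborhood of $a$. By compactness of $\mathcal G\times F$, the number of critical points of $G-c'$ on $F$ is bounded uniformly over $G\in\mathcal G$ and $c'$ near $c$. Every best response is a vertex or a critical point on its face. □

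### A.2 Proof of Lemma 1

Write $U=U(\sigma,\cdot)$, and let $\bar a$ be one of the finitely many best responses. Choose $L$ to bound the multiplicities at all best responses on all faces containing them. The inclusion $\mathfrak m^L\subset J(U)$ gives $\gamma_0>0$ such that
$$|\nabla_FU(y)|\ge\gamma_0|y-\bar a|^L$$
for every face $F\ni\bar a$ of positive dimension and all $y\in F$ near $\bar a$.

Take $a\ne\bar a$ near $\bar a$. Put $\rho=|a-\bar a|$ and $\Delta=U(\bar a)-U(a)>0$. Let $y$ maximize $U(y)-4\Delta\rho^{-2}|y-a|^2$ over $\mathbb A$. Comparison with $y=a$ gives $|y-a|\le\rho/2$, so $\rho/2\le|y-\bar a|\le3\rho/2$.

For small $\rho$, the face $F$ of $y$ contains $\bar a$ and thus has positive dimension. The first-order condition on $F$ gives
$$\gamma_0(\rho/2)^L\le|\nabla_FU(y)|\le4\Delta/\rho.$$
This is the required bound near each best response. Elsewhere it follows from compactness. □

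### A.3 Proof of Lemma 3

Let $(w^*,a_0)$ be a solution, and let $F$ be the face of $a_0$. Subtracting $|a-a_0|^2$ from $r$ makes this solution unique and does not alter (M1)–(M3). So we may assume uniqueness.

The pair $(w_M,a_M)$ maximizes $\Pi_M$ over $\mathcal K\times F$, with value at least $\mathrm{val(P)}$. Its limit points are therefore feasible and optimal, and it converges to $(w^*,a_0)$. For large $M$, the face of $a_M$ is $F$. Write $U_M$ and $V_M$ for the payoff functions under $w_M$.

Let $\mathcal D^*\subset\mathcal D_M$ be the compact convex set of minimizers of $\mathcal L(w_M,a_M,\cdot)$. Differentiate $\Pi_M$ along the segment from $(w_M,a_M)$ to any $(\sigma,a)\in\mathcal K\times F$. The formula of Danskin (1967) for the directional derivative of a minimum gives
$$\min_{\mathcal D^*}\big\{\mathcal L(\sigma,a_M,\cdot)-\mathcal L(w_M,a_M,\cdot)+\nabla_a\mathcal L(w_M,a_M,\cdot)\cdot(a-a_M)\big\}\le0.$$
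The expression in braces is affine in $(\sigma,a)$ and in $(\lambda,\nu)$. By the minimax theorem, a single $(\lambda_M,\nu_M)\in\mathcal D^*$ makes it nonpositive for all $(\sigma,a)$. Define
$$\xi_M(h)=\lambda_Mh(a_M)+\int[h(a_M)-h(\hat a)]\,\nu_M(d\hat a).$$
Then $w_M$ maximizes $B(a_M)+\xi_M(G)$ over $\mathcal K$. Since $(0,0)\in\mathcal D_M$, we have $\xi_M(U_M)\le0$. For each $i$ tangent to $F$,
$$\partial_iV_M(a_M)+(\lambda_M+\nu_M(\mathbb A))\,\partial_iU_M(a_M)=0.\tag{8}$$

The measure $\nu_M$ has at most $N$ atoms, all best responses to $w_M$. Pass to a subsequence along which they converge. Call an atom *near* if its limit is $a_0$, and *far* otherwise. If the near atoms have masses $m_j$ and positions $a_M+s_j$, put
$$\mu_M=-\sum_jm_js_j,\qquad S_M=\tfrac12\sum_jm_js_js_j^\top.$$
By Taylor's theorem, their contribution to $\xi_M(h)$ is
$$\mu_M\cdot\nabla h(a_M)-\operatorname{tr}(S_MD^2h(a_M))+o(\operatorname{tr}S_M)\|h\|_{C^3}.$$

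Divide $(1,\xi_M)$ by the sum of $1$, $\lambda_M$, $|\mu_M|$, $\operatorname{tr}S_M$ and the total far mass. Along a further subsequence the result converges to a nonzero pair $(\alpha,\xi)$ of the form (6), after merging atoms with a common limit and deleting zero weights. The convergence holds when the functionals are evaluated on any $C^3$-convergent sequence.

In a normal coordinate $i$, all the $s_j$ have the same weak sign. This gives the required sign of $\mu_i$. It also gives $(S_M)_{ii}\le\max_j|s_j|\,|\mu_{M,i}|$, so the normal rows and columns of $S$ vanish.

Condition (M1) passes to the limit. Each $a_j$ is a limit of best responses to $w_M$ and is thus a best response to $w^*$. We have $\xi(U)\le0$ in the limit and $\xi(U)\ge0$ by feasibility, which gives (M2).

For (M3), let $\chi$ be a smooth cutoff equal to $1$ near $a_0$. Choose its support so small that it contains no other best response to $w^*$ and that the coordinates tangent to $F$ lie in $(0,1)$ on it. For tangent $i$, the function $\chi\,\partial_iU_M$ vanishes at every atom of $\nu_M$. Hence (8) says that
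$$\partial_iV_M(a_M)+\xi_M(\chi\,\partial_iU_M)=0.$$
Normalizing, passing to the limit and using $\partial_iU(a_0)=0$ gives (M3). □

### A.4 Proof of Lemma 4

Take a neighborhood of $c$ and a bound $N$ from Theorem 1, and let $D=4N$. Polynomials in $\mathcal P_D$ can have arbitrary derivatives of order at most three at any $N$ distinct points. Write $\zeta=(p,q)\in E=\mathbb R^d\times\mathcal P_D$. We consider only those $\zeta$ for which $c+q$ lies in the chosen neighborhood.

Scale multipliers so that $\alpha\in\{0,1\}$, and let $\theta=(a_0,\dots,a_k,\lambda,\mu,S,\delta)$ collect the parameters of (6). Classify the nonzero pairs $(\alpha,\xi_\theta)$ with $k<N$ by the following data:

- $\alpha$, $k$, the face of each $a_j$, and the rank of $S$;
- which of $\lambda$ and the normal components of $\mu$ vanish;
- when $\alpha=0$, whether $\mu=0$.

There are finitely many classes, and each is a smooth manifold. Fix one, of dimension $n$, and work in local coordinates.

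Let $\psi_\sigma(\theta)=\alpha V(\sigma,a_0)+\xi_\theta(U(\sigma,\cdot))$, computed with the unperturbed $r$ and $c$. Define a linear map $\Lambda_\theta:E\to\mathbb R^n$ by
$$\Lambda_\theta\zeta=\nabla_\theta[\alpha\,p\cdot a_0-\xi_\theta(q)].$$
If $\theta$ is a multiplier at $(\sigma,a_0)$ in the problem perturbed by $\zeta$, then
$$\sigma\in\arg\max_{\sigma'}\psi_{\sigma'}(\theta),\qquad\nabla\psi_\sigma(\theta)+\Lambda_\theta\zeta=0.\tag{9}$$
The first part is (M1). For the second, write $U$ for the agent's perturbed payoff. With $a_0$ fixed, $\xi_\theta(U)$ is nonnegative throughout the class and is zero at the multiplier. So its derivatives vanish in all parameters other than $a_0$. Stationarity in $a_0$ is (M3).

*Step 1: $\Lambda_\theta$ is onto.* Suppose that a tangent vector $\dot\theta$ annihilates the range, so that $\alpha\,p\cdot\dot a_0=\dot\xi(q)$ for all $(p,q)$. If $\alpha=1$, then $\dot a_0=0$. If $\alpha=0$, the terms of highest order in $\dot\xi(q)$ at $a_0$ are:

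- $-\operatorname{tr}(S\,D^2\partial_{\dot a_0}q)$, if $S\ne0$;
- $\mu\cdot\nabla\partial_{\dot a_0}q$, if $S=0$ and $\mu\ne0$;
- $(\lambda+\sum_j\delta_j)\,\partial_{\dot a_0}q$, otherwise.

In the last case the coefficient is positive because $\xi\ne0$. In each case, vanishing for all $q$ forces $\dot a_0=0$.

Given $\dot a_0=0$, varying the value and gradient of $q$ at $a_j$ shows that $\dot\delta_j=0$ and $\dot a_j=0$ for $j\ge1$. Varying the derivatives of $q$ at $a_0$ shows that $\dot\lambda$, $\dot\mu$ and $\dot S$ vanish. So $\dot\theta=0$.

*Step 2: A Lipschitz parametrization.* Cover the class by the interiors of countably many closed coordinate balls. By Step 1, we can choose them so that on each ball $\Lambda_\theta$ is invertible on a fixed $n$-dimensional subspace $E_1\subset E$. Write $E=E_1\oplus E_2$ and $\zeta=\zeta_1+\zeta_2$.

On a given ball, the Hessians of the functions $\psi_\sigma$ are bounded by a constant $C$, uniformly in $\sigma$. Consider all pairs $(\theta,y)$ with $y=\nabla\psi_\sigma(\theta)$ for a maximizer $\sigma$ at $\theta$. For two such pairs,
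$$\psi_{\sigma'}(\theta')\ge\psi_\sigma(\theta')\ge\psi_\sigma(\theta)+y\cdot(\theta'-\theta)-\tfrac C2|\theta'-\theta|^2.$$
Adding the symmetric inequality gives $(y'-y)\cdot(\theta'-\theta)\ge-C|\theta'-\theta|^2$. Hence $\theta$ and $y$ are Lipschitz functions of
$$\tau=y+(C+1)\theta,$$
which ranges over a compact set $T\subset\mathbb R^n$. Condition (9) becomes $\zeta=\Psi(\tau,\zeta_2)$, where
$$\Psi(\tau,\zeta_2)=\zeta_2-\big(\Lambda_{\theta(\tau)}|_{E_1}\big)^{-1}\big(y(\tau)+\Lambda_{\theta(\tau)}\zeta_2\big).$$

Extend $\theta(\tau)$ to a Lipschitz map on $\mathbb R^n$, and extend $\Psi$ to a locally Lipschitz map on $\mathbb R^n\times E_2$. The domain and target of $\Psi$ have the same dimension. We use Rademacher's theorem and the area formula (Federer (1969)). They imply that, for almost every $\zeta$, every preimage of $\zeta$ has these properties:

- It lies outside any null set specified in advance.
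- The map $\Psi$ is differentiable there with invertible derivative, so the preimage is isolated.
- The map $\theta(\tau)$ is differentiable there.

We take $\zeta$ with these properties for all classes and balls, using the null sets of Step 4.

*Step 3: $\alpha\ne0$.* If $\alpha=0$, multiplying $\xi$ by positive scalars gives a curve of multipliers at the same pair and in the same class. The corresponding preimages are not isolated, which contradicts Step 2.

*Step 4: Four null sets.* Let $\alpha=1$. By (4), the maximizer $\sigma(\theta)$ in (9) is unique. By compactness it is continuous in $\theta$. A point $(\tau,\zeta_2)\in T\times E_2$ therefore determines $\zeta$ and the function $U=G_{\sigma(\theta)}-c-q$, and does so continuously.

For fixed $\tau$, the vectors $\zeta=\Psi(\tau,\zeta_2)$ form an affine space parallel to $\ker\Lambda_\theta$. Suppose that $q'\in\mathcal P_D$ is such that the derivatives of $\xi_\theta(q')$ vanish in all parameters other than $a_0$. Then $(p',q')\in\ker\Lambda_\theta$ for a suitable $p'$, and moving in this direction changes $U$ by a multiple of $q'$. For each Borel event below, we give such a direction along which every line meets the event at most once. By Fubini's theorem, the event is then null in $T\times E_2$.

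1. *$S\ne0$, and the third derivative of $U$ at $a_0$ vanishes along every vector in the range of $S$.* Take $q'$ vanishing to second order at all the $a_j$, with nonzero third derivative at $a_0$ along one such vector.

2. *$S=0$, and $a_0$ maximizes $U$ but does not maximize $U+t\omega$ for any $t>0$, where $\omega(a)=\prod_{j=0}^k|a-a_j|^2$.* Take $q'=\omega$, which vanishes to first order at all the $a_j$. The set of $t$ for which $a_0$ maximizes $U+t\omega$ is closed downward, and the event occurs only at its largest element.

3. *$\lambda=0$ and $U(a_0)=0$.* Take $q'=1$.

4. *A given normal derivative of $U$ vanishes at a given $a_j$ with $j\ge1$.* Take $q'$ vanishing to second order at the other points. At $a_j$, let its value and tangent gradient be zero and the given normal derivative be nonzero.

Now consider an actual multiplier. If $S\ne0$, then (M2) gives $\operatorname{tr}(SD^2U(a_0))=0$. The tangent Hessian is negative semidefinite, so the second derivative of $U$ vanishes along every vector in the range of $S$. These vectors are tangent to the face of $a_0$, and $a_0$ is a maximum. The third derivative must therefore vanish along them too. This is event 1, which is excluded, so $S=0$. This proves (a). Excluding event 2 gives (b), and excluding events 3 and 4 gives (c).

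*Step 5: Uniqueness.* By (a) and (b), two multipliers with $\alpha=1$ at the same pair both have $S=0$ and use the same points. Conditions (M1)–(M3) are preserved under convex combinations. If the two differed, the open segment between them would consist of multipliers in a single class. These would give preimages that are not isolated. This proves (d). □

### A.5 Proof of Theorem 3(vi)

Let $\theta^*$ be the multiplier at the solution, and use a ball from Appendix A.4 that contains it in its interior. Since $\alpha=1$, the map $\theta\mapsto\tau$ is single-valued, continuous and injective. By invariance of domain, $T$ is a neighborhood of the corresponding point $\tau^*$.

Put $\Phi(\tau)=y(\tau)+\Lambda_{\theta(\tau)}\zeta$. Then
$$\Phi(\tau)=\Lambda_{\theta(\tau)}\big(\zeta-\Psi(\tau,\zeta_2)\big),$$
where the expression in parentheses lies in $E_1$ and vanishes at $\tau^*$. By Step 2 of Appendix A.4, $\Phi$ is differentiable at $\tau^*$ with invertible derivative.

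After the further change $\eta=(\eta_r,\eta_c)$, condition (9) reads
$$\Phi(\tau)+\Delta_\eta(\theta(\tau))=0,\qquad\Delta_\eta(\theta)=\nabla_\theta[\eta_r(a_0)-\xi_\theta(\eta_c)].\tag{10}$$
Here $\Delta_\eta$ is linear in $\eta$. Since $S=0$, its $C^1$ norm is $O(\|\eta\|_{C^3})$. By Brouwer's theorem, (10) has a solution within $O(\|\eta\|_{C^3})$ of $\tau^*$ for small $\eta$. Moreover, every solution sufficiently near $\tau^*$ satisfies
$$\theta-\theta^*=-D\theta(\tau^*)\,D\Phi(\tau^*)^{-1}\Delta_\eta(\theta^*)+o(\|\eta\|_{C^3}).\tag{11}$$

Next we use nondegeneracy. By part (ii), the Hessian of $U(w^*,\cdot)$ at each $a_j$ is negative definite along the face of $a_j$. The normal derivatives are nonzero by Lemma 4(c), and $a_0$ has none because it is interior. So every function $C^2$-close to $U(w^*,\cdot)$ has exactly one local maximum near each $a_j$. That maximum is nondegenerate, and it is the only nearby critical point on the face of $a_j$. All global maxima are among these $k+1$ points.

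At a solution $\theta$ of (10) near $\theta^*$, consider the agent's payoff under $\sigma(\theta)$. Stationarity in $\mu$, the $a_j$ and the $\delta_j$ makes the $k+1$ listed actions critical points on their faces, with equal payoffs. They are therefore exactly the best responses. Constraint (IR) holds by stationarity in $\lambda$ if $\lambda^*>0$, and by Lemma 4(c) and continuity otherwise. So the new problem is feasible, and its value is at least the old value minus $o(1)$.

By compactness and part (i), all solutions of the new problems converge to $(w^*,a_0)$ as $\eta\to0$. Each has a multiplier by Lemma 3. Its Hessian at the recommended action is negative definite, so (M2) forces $S=0$. It has at most one best response near each $a_j$, lying on the face of $a_j$, and no others.

Normalize these multipliers to unit length. Every limit point is a multiplier at $(w^*,a_0)$, and by Lemma 4(d) it is the one given by $\theta^*$. Hence, for small $\eta$, we have $\alpha>0$ and all $k$ weights are positive. Also $\lambda>0$ if $\lambda^*>0$, while (IR) is slack and $\lambda=0$ if $\lambda^*=0$. After rescaling to $\alpha=1$, the multiplier thus lies in the class of $\theta^*$, is close to $\theta^*$, and solves (10). Properties (ii) and (iii) follow, and (11) gives the expansion. □

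### A.6 Verification of Examples 1 and 3

Each derivative of $\phi_i$ is bounded by a power of $i$, which gives the stated smoothness of $f$. At $\varepsilon=0$ we have $f>0$ and $\partial_x\partial_a\log f=\sqrt3/f^2>0$. Both inequalities persist for small $\varepsilon$.

Describe a contract by $z=u(w)\in[1,5]$, so that the wage is $z^2/2$. For a signed measure $\rho$ on $\mathbb A$, put
$$K\rho(x)=\int\kappa(x,a)\,\rho(da),\qquad K^*z(a)=\int z(x)\kappa(x,a)\,dx.$$
Every $K\rho$ has mean zero. The map $K$ is injective, because $K\rho$ determines all moments of $\rho$. Define
$$\hat c(a)=\frac{c(1)-c(a)}{1-a}=\int_0^1c'(a+t(1-a))\,dt.$$
Then
$$U(z,1)-U(z,a)=(1-a)\big(K^*z(a)-\hat c(a)\big).\tag{12}$$

Suppose that $\rho$ has a positive continuous density, that $K^*K\rho=\hat c$, and that $z^*=c(1)+K\rho$ takes values in the interior of $[1,5]$. In Example 1 this holds with $\rho$ equal to Lebesgue measure, since $K\rho=\phi_1/2$ and $\hat c=1/4$.

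When $\varepsilon_i=\varepsilon i^{-s}$, it holds for every cost near the linear one. Indeed, let $\hat c_i$ be the Legendre coefficients of $\hat c$, and take the density $\sum_i\varepsilon_i^{-2}\hat c_i\phi_i$. The coefficients of a smooth function decay faster than any power, with bounds that are continuous in the $C^\infty$ topology. So this density is uniformly close to $1$.

*The solution.* By (12), $U(z^*,a)=0$ for all $a$. Define
$$\xi_a(h)=c(1)h(a)+\int\frac{h(a)-h(at)}{1-t}\,\rho(dt).$$
Every feasible pair $(z,a)$ has $\xi_a(U(z,\cdot))\ge0$. Subtract this quantity from the expected wage and minimize pointwise over real $z$. This shows that the expected wage is at least
$$H(a)=\xi_a(c)-\frac12\int\frac{\xi_a(f(x,\cdot))^2}{f(x,a)}\,dx.$$
Since $\xi_1(f(x,\cdot))=z^*(x)$, the bound is attained at $a=1$ by $z^*$, and only by $z^*$.

The function $H$ is Lipschitz, uniformly over the costs considered, while expected output rises at the constant rate $1/(4\sqrt3)$. For large $P$, expected revenue minus $H$ is therefore strictly increasing. So $(z^*,1)$ is the unique solution. The bound $H$ does not use the restrictions on wages.

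*The gap.* Fix $n$ and $\hat a\in\mathbb A^n$. By injectivity of $K$, the function $z^*$ is not in the span of $1,\kappa(\cdot,\hat a_1),\dots,\kappa(\cdot,\hat a_n)$. Subtract from $z^*$ a small positive multiple of its component orthogonal to that span. That component is bounded, so the contract stays in the interior of $[1,5]$. The change lowers $\int z^2$ and preserves $\int z$ and every $K^*z(\hat a_j)$.

Now add a much smaller positive multiple of $1+\phi_1$. The resulting contract is still cheaper than $z^*$ at $a=1$, and it satisfies
$$\int z>c(1),\qquad K^*z(\hat a_j)>\hat c(\hat a_j)\quad\text{for }j\le n.$$
These strict inequalities persist for nearby $\hat a$ and nearby costs. By (12), they imply the constraints of $(\mathrm{SAND}_n)$ at $a=1$.

Since $\mathbb A^n$ is compact, the value of $(\mathrm{SAND}_n)$ exceeds $V(z^*,1)$ by a positive margin, uniformly on a neighborhood of the cost. This proves the claims of Example 1 and the second claim of Example 3. Removing the upper bound on wages can only raise the value of the relaxation.

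Finally, in the smooth case, compactness of $\mathcal K\times\mathbb A$ makes $\mathrm{val(P)}$ upper semicontinuous in $c$. The gap for each fixed $n$ therefore persists on a neighborhood of the linear cost. This is the first claim of Example 3. □
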